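\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{times}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Error Bound for\\
Network Estimation from Incomplete Event Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bernoulli autoregressive process describes events that excite or inhibit
one another across a network. Mark, Raskutti and Willett showed that a sparse
network can be estimated when each event is recorded only with probability
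$p>1/\pi$, by minimizing a penalized and debiased Taylor polynomial of the
negative log-likelihood. We give a short, self-contained proof of their
theorem. We compare the gradient of the loss with its conditional mean given
the past, and we control the monomials of all degrees with one Chernoff bound.
No restricted eigenvalue condition, cone condition or auxiliary truncation is
needed. The same proof removes the sample size assumption, saves a logarithmic
factor, and applies to every stationary point of the objective.
\end{abstract}

\section{Introduction}

Records of crimes, infections or neuronal spikes carry information about which
parts of a system influence which others. Such records are rarely complete. An
event that goes unreported looks the same as no event, yet it still affects
what happens next.

Mark, Raskutti and Willett \cite{mrw} constructed an estimator of the
influence network for this situation. Their main theorem says that its squared
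error is governed by the number of edges, with only logarithmic dependence on
the number of nodes. This paper proves that theorem, for the same estimator
and the whole range of parameters, by a simpler argument.

\subsection{Problem Formulation}

Let $\sigma(x)=1/(1+e^{-x})$ and $[M]=\{1,\dots,M\}$, and let $\B_1$ be the
closed unit $\ell_1$ ball of $\mathbb{R}^M$. The unknown network is an
$M\times M$ matrix $A^\ast$ with rows $a_m^\ast\in\B_1$. Starting from any
$X_0\in\{0,1\}^M$, the coordinates of $X_t$ are drawn independently given the
past, and are then thinned:
\begin{equation}\label{eq:model}
X_{t,m}\sim\mathrm{Bernoulli}\bigl(\sigma(a_m^{\ast\top}X_{t-1})\bigr),
\qquad Z_{t,m}=W_{t,m}X_{t,m}.
\end{equation}
The $W_{t,m}$ are independent $\mathrm{Bernoulli}(p)$ variables, independent
of $X$, and $p\in(0,1]$ is known. The data are $Z_1,\dots,Z_{T+1}$, which make
up $T$ transitions. As in the loss function and proofs of \cite{mrw}, there is
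no intercept. Remark~\ref{rem:intercept} covers a known one.

\section{Related Work}

Replacing a loss by an unbiased surrogate is the approach of Loh and
Wainwright \cite{lw} to sparse linear regression with missing covariates.
Unbiased surrogates have also been used for Ising models \cite{gkk} and for
logistic regression \cite{rvsp}, with independent samples and different
estimators. The fully observed Bernoulli autoregression was analyzed by Hall,
Raskutti and Willett \cite{hrw}, from whom we take the idea that conditional
independence of the nodes supplies curvature.

The two devices behind our simplification are known in other settings. The
first is to combine first-order optimality with curvature of an expected loss
and a uniform bound on the gradient error. Elsener and van de Geer \cite{evdg}
develop this in general, and our proof of Theorem~\ref{thm:explicit} from the
lemmas is a simple case of their argument. Related ideas are uniform
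convergence of gradients \cite{mbm}, monotone vector fields for Bernoulli
processes \cite{jnxx}, and the analysis of logistic regression on dependent
samples in \cite{gm}. The second device is that a Bernoulli variable with
small mean $\mu$ has sub-Gaussian variance proxy of order $1/\log(1/\mu)$
\cite{hoeffding,ks}. Cohen and Kontorovich \cite{ck} discuss and refine the
resulting uniform bounds for large families of rare events.
Lemma~\ref{lem:rare} is a crude martingale version of this fact, which we prove
directly. No result from these papers is assumed below.

\subsection{The Original Argument}

The only earlier proof of the theorem that we know is the one in \cite{mrw}.
It compares the observed loss with the complete-data likelihood, and then
analyzes that likelihood. The comparison cuts both losses at an auxiliary
degree $\log T$, bounds the two tails, and applies Hoeffding's inequality to
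the remaining monomials. The analysis of the likelihood needs a noise bound, a
cone condition and a restricted eigenvalue inequality, the last of which
forces a lower bound on $T$. In all there are six lemmas, two theorems imported
from \cite{hrw}, and results on Eulerian and Bernoulli numbers.

We keep one step of that proof: expand the gradient in monomials, and sum the
errors using $\|a\|_1\le1$ and the decay of the Taylor coefficients.

\subsection{Contributions}

\begin{itemize}
\item We bypass the complete-data likelihood. Up to truncation bias, the
conditional mean of the gradient is strongly monotone on all of $\B_1$, for
every sample path. The cone and restricted eigenvalue steps therefore
disappear, together with the assumption on $T$.

\item We treat all degrees at once. A product of $k$ distinct coordinates is
nonzero with probability exponentially small in $k$, which multiplies the
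exponent of its Chernoff bound by $k$. This pays for a union bound over the at
most $M^k$ such products, so no auxiliary degree is needed. The same Chernoff
bound handles the response noise.

\item The resulting bound is stronger than the original. It also answers two
questions posed in \cite{mrw}, on the rate for stationary points and on
identifiability when $p\le1/\pi$.
\end{itemize}

\section{Estimation Procedure}

We recall the estimator of \cite{mrw}, indexing its monomials by ordered
tuples.

\subsection{Definition of the Loss}

Write $\sigma(x)=\sum_{d\ge0}b_dx^d$ for $|x|<\pi$. The classical partial
fraction expansion of $\tanh$ gives
\begin{equation}\label{eq:pf}
\sigma(x)=\frac12+\frac12\tanh\frac x2
=\frac12+\sum_{n=1,3,5,\dots}\frac{2x}{x^2+n^2\pi^2}.
\end{equation}
So $b_0=1/2$, the other even coefficients vanish, and
$|b_d|=2\sum_{n\text{ odd}}(n\pi)^{-d-1}$ for odd $d$. Since
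$\sum_{n\text{ odd}}n^{-2}=\pi^2/8$, we obtain
\begin{equation}\label{eq:coef}
|b_d|\le\pi^{-d}\qquad(d\ge0).
\end{equation}

For $U\subseteq[M]$ put $Z_{t,U}=\prod_{i\in U}Z_{t,i}$, and define $X_{t,U}$
in the same way. For $u\in[M]^d$ and $a\in\mathbb{R}^M$ put
$a^u=a_{u_1}\cdots a_{u_d}$, with the empty product equal to $1$. With complete
data, row $m$ would be fitted by averaging
$\log(1+e^{a^\top X_t})-X_{t+1,m}\,a^\top X_t$ over $t$. Expand this to degree
$q$, drop the constant, and replace each product of coordinates of $X$ by its
unbiased estimate from $Z$. The result is
\begin{equation}\label{eq:loss}
L_m(a)=\frac1T\sum_{t=1}^T\Biggl[\,\sum_{d=1}^q\frac{b_{d-1}}{d}
\sum_{u\in[M]^d}a^u\frac{Z_{t,U}}{p^{|U|}}
-\frac{Z_{t+1,m}\,a^\top Z_t}{p^2}\Biggr],
\qquad U=\{u_1,\dots,u_d\}.
\end{equation}
This is the row loss called $L^{(q)}_{Z,p}$ in \cite{mrw}. Here $q$ is a
positive integer, and $q=\infty$ is also allowed when $p>1/\pi$. In that case
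\eqref{eq:coef} shows that the series and its termwise derivatives converge
absolutely and uniformly on a neighborhood of $\B_1$.

\subsection{Optimization Problem}

The estimator is a solution of
\begin{equation}\label{eq:opt}
\min_{a_1,\dots,a_M\in\B_1}\ \sum_{m=1}^M\bigl(L_m(a_m)+\lambda\|a_m\|_1\bigr).
\end{equation}
The objective need not be convex. We use only its first-order condition.

\begin{definition}[Stationary Point]
A matrix $\widehat A$ with rows $\widehat a_m\in\B_1$ is \emph{stationary} if
\begin{equation}\label{eq:stat}
\langle\nabla L_m(\widehat a_m),\widehat a_m-a\rangle
\le\lambda\bigl(\|a\|_1-\|\widehat a_m\|_1\bigr)
\qquad\text{for all }m\in[M],\ a\in\B_1.
\end{equation}
\end{definition}

Every local or global minimizer is stationary. Indeed, for small $h>0$,
minimality and convexity of the norm give
$0\le L_m(\widehat a_m+h(a-\widehat a_m))-L_m(\widehat a_m)
+h\lambda(\|a\|_1-\|\widehat a_m\|_1)$; divide by $h$ and let $h\downarrow0$.
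The usual subgradient form of stationarity also implies \eqref{eq:stat}, by
the subgradient inequality for the norm.

\section{Learning Rates}

Let $\rho_m=\|a_m^\ast\|_0$, $\rho=\max_m\rho_m$ and $s=\sum_m\rho_m$. The
symbol $\lesssim$ hides a universal constant.

\subsection{Statistical Error}

The following is Theorem 4.1 of \cite{mrw}. It is stated there with an
unspecified universal constant in $\lambda$, and under the further assumption
$T\gtrsim\rho^2\log(MT)$.

\begin{theorem}[Mark, Raskutti and Willett]\label{thm:main}
Let $p>1/\pi$ and $q\in\mathbb{N}\cup\{\infty\}$. Fix a universal constant
$C\ge90$ and set
\[
\lambda=C\left(\frac{\log(MT)}{\sqrt T\,(p\pi-1)}+\frac1{(p\pi)^q}\right).
\]
With probability at least $1-1/T$, every minimizer $\widehat A$ of
\eqref{eq:opt} satisfies
\[
\|\widehat A-A^\ast\|_F^2\lesssim
\frac{s\log^2(MT)}{T(p\pi-1)^2}+\frac{s}{(p\pi)^{2q}}.
\]
\end{theorem}

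Our argument gives an explicit form of this bound. For $\delta\in(0,1)$ define
\begin{equation}\label{eq:lambda0}
\eps=4\sqrt{\frac{\log(8M^2/\delta)}{T}},\qquad
\lambda_0=\frac{\eps}{p}\sum_{0\le d<q}(p\pi)^{-d}
+\frac{2\eps}{p^2}+\frac{2}{\pi^q}.
\end{equation}
The three terms of $\lambda_0$ account for noise in the monomials, noise in
the responses, and truncation bias.

\begin{theorem}[Explicit Error Bound]\label{thm:explicit}
Let $\lambda\ge\lambda_0$. With probability at least $1-\delta$, every
stationary point $\widehat A$ of \eqref{eq:opt} satisfies
$\|\widehat A-A^\ast\|_F\le72\,\lambda\sqrt s$.
\end{theorem}

To deduce Theorem~\ref{thm:main}, we may assume $T\ge2$. Take $\delta=1/T$.
Then $8M^2T\le(MT)^4$, so $\eps\le8\sqrt{\log(MT)/T}$. Summing the geometric
series and using $4(p\pi-1)\le(p\pi)^2$ gives
\begin{equation}\label{eq:sharp}
\lambda_0\le\frac{(\pi+\pi^2/2)\,\eps}{p\pi-1}+\frac2{\pi^q}
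\le\frac{72}{p\pi-1}\sqrt{\frac{\log(MT)}{T}}+\frac2{\pi^q}.
\end{equation}
Since $72/\sqrt{\log2}<90$ and $p\le1$, the penalty in Theorem~\ref{thm:main}
is at least $\lambda_0$. Theorem~\ref{thm:explicit} then gives
$\|\widehat A-A^\ast\|_F^2\lesssim s\lambda^2$, which is the claim.

If instead $\lambda$ is set equal to the right side of \eqref{eq:sharp}, both
terms of the rate improve:
\begin{equation}\label{eq:better}
\|\widehat A-A^\ast\|_F^2\lesssim
\frac{s\log(MT)}{T(p\pi-1)^2}+\frac{s}{\pi^{2q}}.
\end{equation}

\begin{remark}[Small $p$]
It is asked in \cite{mrw} whether the network is identifiable when
$p\le1/\pi$. Theorem~\ref{thm:explicit} still applies for finite $q$. Suppose
$\eps<1$, and let $q$ be the least integer with $p^q\le\eps$. Bounding the sum
in \eqref{eq:lambda0} by $q$ times its last term, and using $\eps<p^{q-1}$,
gives
\[
\lambda_0\le3p^{-3}q\,\pi^{-q}\le3p^{-3}q\,\eps^{\log\pi/\log(1/p)}.
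\]
For fixed $M$ and $\delta=1/T$ this tends to zero as $T\to\infty$. Thus
$A^\ast$ can be estimated consistently, and is identifiable, for every known
$p>0$.
\end{remark}

\subsection{Optimization Error}

For stationary points, Theorem 4.2 of \cite{mrw} gives a squared error of order
$s/\sqrt T$, apart from logarithms, dependence on $p$, and truncation bias. It
uses a separate argument and further assumptions, and the authors ask whether
a faster rate holds. Theorem~\ref{thm:explicit} does not distinguish
stationary points from minimizers. Hence all stationary points satisfy the
bounds of order $s/T$ in Theorem~\ref{thm:main} and \eqref{eq:better}, with
the respective choices of $\lambda$.

\section{Conclusion}

The error bound of \cite{mrw} comes from the decay \eqref{eq:coef} and one
property of the process: given the past, the nodes fire independently with
probabilities bounded away from $0$ and $1$. This property gives curvature in
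every direction, and it makes long products rare enough to be controlled
simultaneously. We have not optimized the constants or the dependence on $p$.

\appendix
\section*{Supplementary Material}

Section~\ref{sec:notation} defines the conditional mean gradient.
Section~\ref{sec:results} states three lemmas, and Section~\ref{sec:proofs}
proves Theorem~\ref{thm:explicit} and then the lemmas.

\section{Notation and Preliminary Remarks}\label{sec:notation}

Let $\E_t$ denote conditional expectation given $X_0,\dots,X_t$ and
$W_1,\dots,W_t$. Since $|a^\top x|\le1$ for $a\in\B_1$ and $x\in\{0,1\}^M$, we
evaluate $\sigma$ only on $[-1,1]$. On this interval
\begin{equation}\label{eq:sigma}
\sigma\le\sigma(1)<e^{-1/4},\qquad
\sigma'=\sigma(1-\sigma)\ge\sigma'(1)>\tfrac16.
\end{equation}
We compare $\nabla L_m$ with the vector field
\begin{equation}\label{eq:G}
G_m(a)=\frac1T\sum_{t=1}^T
\E_{t-1}\Bigl[\bigl(\sigma(a^\top X_t)-\sigma(a_m^{\ast\top}X_t)\bigr)X_t\Bigr].
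\end{equation}
Each expectation here is a finite sum over the values of $X_t$, with $a$ held
fixed. Thus every sample path determines a function $G_m$ on $\B_1$, which we
may evaluate at a point that depends on the data.

\section{Statistical Results}\label{sec:results}

Theorem~\ref{thm:explicit} follows from the first and third lemmas below. The
second is the only concentration inequality we use.

\begin{lemma}[Curvature]\label{lem:curv}
On every sample path,
$\langle G_m(a),a-a_m^\ast\rangle\ge\frac1{36}\|a-a_m^\ast\|_2^2$ for all
$m\in[M]$ and $a\in\B_1$.
\end{lemma}

\begin{lemma}[Rare Events]\label{lem:rare}
Let $k>0$. Let $\xi_1,\dots,\xi_T\in[0,1]$ be adapted to a filtration
$(\mathcal F_t)$, and suppose that
$\mu_t:=\E[\xi_t\mid\mathcal F_{t-1}]\le e^{-k/4}$ for all $t$. Then for every
$\eps>0$,
\[
\PP\left(\Bigl|\frac1T\sum_{t=1}^T(\xi_t-\mu_t)\Bigr|>\eps\right)
\le2e^{-kT\eps^2/16}.
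\]
\end{lemma}

\begin{lemma}[Gradient Error]\label{lem:grad}
With probability at least $1-\delta$,
$\|\nabla L_m(a)-G_m(a)\|_\infty\le\lambda_0$ for all $m\in[M]$ and
$a\in\B_1$.
\end{lemma}

\section{Proofs of Statistical Results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:explicit}}

Work on the event of Lemma~\ref{lem:grad}. Fix $m$ and put
$\Delta=\widehat a_m-a_m^\ast$. Applying Lemma~\ref{lem:curv},
Lemma~\ref{lem:grad} and \eqref{eq:stat} in turn,
\begin{align*}
\tfrac1{36}\|\Delta\|_2^2\le\langle G_m(\widehat a_m),\Delta\rangle
&\le\langle\nabla L_m(\widehat a_m),\Delta\rangle+\lambda\|\Delta\|_1\\
&\le\lambda\sum_{j=1}^M
\bigl(|a_{m,j}^\ast|-|\widehat a_{m,j}|+|\Delta_j|\bigr).
\end{align*}
The $j$th summand is zero if $a_{m,j}^\ast=0$, and is at most $2|\Delta_j|$
otherwise. By Cauchy--Schwarz the right side is at most
$2\lambda\sqrt{\rho_m}\,\|\Delta\|_2$. Hence
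$\|\Delta\|_2\le72\lambda\sqrt{\rho_m}$. Square and sum over $m$. \qed

\subsection{Proof of Lemma \ref{lem:curv}}

Put $\Delta=a-a_m^\ast$. By \eqref{eq:sigma} and the mean value theorem,
\[
\bigl(\sigma(a^\top X_t)-\sigma(a_m^{\ast\top}X_t)\bigr)\,\Delta^\top X_t
\ge\tfrac16(\Delta^\top X_t)^2.
\]
Given the past, the coordinates of $X_t$ are independent, and each has variance
at least $1/6$ by \eqref{eq:sigma}. Therefore
$\E_{t-1}(\Delta^\top X_t)^2\ge\operatorname{Var}_{t-1}(\Delta^\top X_t)
\ge\frac16\|\Delta\|_2^2$. Combine the two bounds and average over $t$. \qed

\subsection{Proof of Lemma \ref{lem:rare}}

The event is empty if $\eps>1$, so assume $\eps\le1$. Take
$\theta=\pm k\eps/8$, so that $\mu_te^{|\theta|}\le e^{-k/8}\le8/k$. Convexity
gives $e^{\theta\xi_t}\le1+\xi_t(e^\theta-1)$, and hence
\[
\log\E\bigl[e^{\theta(\xi_t-\mu_t)}\bigm|\mathcal F_{t-1}\bigr]
\le\mu_t(e^\theta-1-\theta)
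\le\frac{\theta^2}{2}\,\mu_te^{|\theta|}\le\frac{4\theta^2}{k}.
\]
Successive conditioning yields
$\E\exp\bigl(\theta\sum_t(\xi_t-\mu_t)\bigr)\le e^{4T\theta^2/k}$. By Markov's
inequality, each of the two tails has probability at most
$\exp(4T\theta^2/k-T|\theta|\eps)=e^{-kT\eps^2/16}$. \qed

\subsection{Proof of Lemma \ref{lem:grad}}

For any bounded random sequence $(\xi_t)$, write
$D[\xi_t]=\frac1T\sum_{t=1}^T(\xi_t-\E_{t-1}\xi_t)$. Take $\eps$ from
\eqref{eq:lambda0}, and put $\eta=e^{-T\eps^2/16}=\delta/(8M^2)$.

\paragraph{Part 1: One Event for All Monomials}
We claim that, with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
|D[Z_{t,U}]|\le\eps\quad\text{and}\quad|D[Z_{t+1,m}Z_{t,j}]|\le2\eps
\end{equation}
for all nonempty $U\subseteq[M]$ and all $m,j\in[M]$.

Conditional independence and \eqref{eq:sigma} give
$\E_{t-1}Z_{t,U}\le e^{-|U|/4}$. By Lemma~\ref{lem:rare}, the first bound
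fails for a given $U$ with probability at most $2\eta^{|U|}$. For the second,
let $V_t=\E_t[Z_{t+1,m}Z_{t,j}]=p\,\sigma(a_m^{\ast\top}X_t)Z_{t,j}$, which
lies in $[0,e^{-1/4}]$. Then
\[
D[Z_{t+1,m}Z_{t,j}]=\frac1T\sum_{t=1}^T(Z_{t+1,m}Z_{t,j}-V_t)+D[V_t].
\]
Lemma~\ref{lem:rare} with $k=1$ applies to both terms, with the filtration
shifted by one step for the first. So the second bound fails for a given pair
$(m,j)$ with probability at most $4\eta$. Since $M\eta\le1/8$, the total failure
probability is at most
\[
2\sum_{k\ge1}(M\eta)^k+4M^2\eta\le8M^2\eta=\delta.
\]

\paragraph{Part 2: Summing the Series}
The set $U$ in \eqref{eq:loss} does not depend on the order of the entries of
$u$. Differentiating, and writing $U=\{j,u_1,\dots,u_d\}$ from now on, we get
\[
\partial_jL_m(a)=\frac1T\sum_{t=1}^T\Biggl[\,\sum_{0\le d<q}b_d
\sum_{u\in[M]^d}a^u\frac{Z_{t,U}}{p^{|U|}}
-\frac{Z_{t+1,m}Z_{t,j}}{p^2}\Biggr].
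\]
The thinning is independent of $X$, and $X_t$ is binary, so
\begin{align*}
\sum_{u\in[M]^d}a^u\,\frac{\E_{t-1}Z_{t,U}}{p^{|U|}}
&=\sum_{u\in[M]^d}a^u\,\E_{t-1}X_{t,U}
=\E_{t-1}\bigl[(a^\top X_t)^dX_{t,j}\bigr],\\
\frac{\E_{t-1}[Z_{t+1,m}Z_{t,j}]}{p^2}
&=\E_{t-1}\bigl[\sigma(a_m^{\ast\top}X_t)X_{t,j}\bigr].
\end{align*}
Comparing with \eqref{eq:G}, the $j$th coordinate of $\nabla L_m(a)-G_m(a)$ is
exactly
\[
\sum_{0\le d<q}b_d\sum_{u\in[M]^d}a^u\frac{D[Z_{t,U}]}{p^{|U|}}
-\frac{D[Z_{t+1,m}Z_{t,j}]}{p^2}
-\frac1T\sum_{t=1}^T\sum_{d\ge q}b_d\,
\E_{t-1}\bigl[(a^\top X_t)^dX_{t,j}\bigr],
\]
where the last term is absent if $q=\infty$. For $a\in\B_1$ we have
$\sum_u|a^u|=\|a\|_1^d\le1$ and $|a^\top X_t|\le1$. Also $|U|\le d+1$ and
$|b_d|\le\pi^{-d}$. On the event \eqref{eq:event}, which does not depend on
$a$, the three terms are therefore bounded in absolute value by
\[
\frac{\eps}{p}\sum_{0\le d<q}(p\pi)^{-d},\qquad
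\frac{2\eps}{p^2},\qquad
\frac2{\pi^q}.
\]
These add up to $\lambda_0$. \qed

\begin{remark}[Known Intercepts]\label{rem:intercept}
Suppose node $m$ fires with probability $\sigma(\nu_m+a_m^{\ast\top}X_{t-1})$,
where $\nu_m$ is known and $|\nu_m|\le B$. Use $\sigma(\nu_m+\cdot)$ and its
Taylor coefficients in row $m$. The $n$th term of \eqref{eq:pf} equals
$(x-in\pi)^{-1}+(x+in\pi)^{-1}$, and $|\nu_m\pm in\pi|\ge n\pi$, so
\eqref{eq:coef} still holds. In \eqref{eq:sigma}, replace $1/6$ by
$\sigma'(1+B)$ and $e^{-1/4}$ by $e^{-c/4}:=\sigma(1+B)$. Apply
Lemma~\ref{lem:rare} with $ck$ in place of $k$ and $\eps/\sqrt c$ in place of
$\eps$. The proof is otherwise unchanged, and both theorems hold with
constants depending only on $B$.
\end{remark}

\end{document}
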